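# Event History Regression with Dependent Competing Risks and Fixed Effects: the Optimal $L_2$ Rate Exponent for Diffusing Covariates under a Rank Condition

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a semi-Markov event history in which each transition intensity is an unknown function of duration and time-dependent covariates, multiplied by an unobserved subject-specific factor. The factors may be dependent, and their joint distribution may vary in an unspecified way with the whole covariate path, subject to moment bounds. Suppose that the covariates are external, fluctuate locally like a non-degenerate diffusion and are recorded throughout the study period, and that the intensities are smooth and satisfy a rank condition. We show that first spells then identify the intensities and the conditional distribution of the unobserved factors, up to one scale constant for each transition. We construct an estimate of the log-intensities whose squared $L_2$ risk, modulo constants, is within a factor $n^\epsilon$ of the usual sum of approximation and estimation errors, for every $\epsilon>0$. In a functional ANOVA model of smoothness $p$ and interaction order $d$, the risk is $O(n^{-2p/(2p+d)+\epsilon})$, provided that $p$ exceeds the order of the derivatives in the rank condition. The exponent cannot be improved even when the unobserved factors are absent. One covariate can suffice for any number of competing risks.

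*Key words:* ANOVA decomposition, dependent competing risks, fixed effects, frailty, identifiability, iterated integrals, time-dependent covariates

## 1. Introduction

An event history records the moves of a subject among finitely many states. Regression models for such data describe how the intensity of each kind of move depends on covariates and on the time already spent in the present state. Huang & Stone (1998) developed a non-parametric theory for semi-Markov models with external time-dependent covariates. Under suitable growth conditions, they showed that maximum likelihood over a space of dimension $N$ and approximation error $\rho$ has squared $L_2$ error of order $\rho^2+N/n$.

In their model, the recorded covariates account for all differences between subjects. When this fails, two classical difficulties arise. Subjects who are prone to leave a state do so early, which imitates duration dependence. Also, subjects who are prone to one kind of exit may be more or less prone to another, which makes the competing risks dependent. With covariates that are constant in time, single spells cannot reveal either effect without further structure; see Tsiatis (1975) and Elbers & Ridder (1982). Here we give conditions under which the motion of the covariates removes both difficulties, at no cost in the exponent of the rate.

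Set $\mathcal T=[0,\tau]$ and $\mathcal X=[0,1]^L$. Each subject has a continuous covariate path $X:\mathcal T\to\mathcal X$, an initial state entered at time zero, a censoring time, and an unobserved array $V=(V_{wy})$ of non-negative *frailties*. Given all of these, a subject who entered state $w$ at time $t'$ moves to state $y$ at time $t$ with intensity

$$V_{wy}\exp\alpha_{wy}(t-t',X(t)).\tag{1.1}$$

We do not model the dependence of $V$ on $X$, so the frailties are *fixed effects* in the econometric sense. The covariates are external in that events do not act on them. They are recorded up to the censoring time, even if an absorbing state is reached earlier. The sample consists of $n\ge2$ independent and identically distributed subjects.

Only first spells will be used, so the non-absorbing states can be treated one at a time. Fix such a state $w$, drop it from the notation, and label its possible destinations $1,\dots,K$. Write $\alpha=(\alpha_y)$, $\lambda_y=\exp\alpha_y$ and $\lambda=(\lambda_y)$. Let $R$ be the indicator that the subject starts in $w$ and is not censored before $\tau$. Let $T$ and $Y$ be the time and destination of the first transition. Set

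$$\Phi_X(z)=E\Big[\exp\Big(-\sum_yV_yz_y\Big)\,\Big|\,X,R=1\Big].$$

For a vector $g=(g_y)$ of bounded measurable functions on $\mathcal T\times\mathcal X$ and a smooth function $\Phi$, set

$$\Lambda^g_y(t)=\int_0^te^{g_y(t',X(t'))}dt',\qquad f^{g,\Phi}_y(t)=-e^{g_y(t,X(t))}\,\partial_y\Phi(\Lambda^g(t)).\tag{1.2}$$

Given $X$ and $R=1$, the pair $(T,Y)$ has subdensity $f^{\alpha,\Phi_X}$ on $\mathcal T\times\{1,\dots,K\}$. Thus every subject brings a new unknown function $\Phi_X$ of $K$ variables and supplies at most one event. Nevertheless, suppose that the covariates diffuse, the frailties obey moment bounds, and $\lambda$ is smooth and satisfies a rank condition. We prove that each $\alpha_y$ can then be estimated, up to an additive constant, with squared error $O(n^\epsilon(\rho^2+N/n))$ for every $\epsilon>0$.

Heckman & Honoré (1989), Abbring & van den Berg (2003) and Lee & Lewbel (2013) identified dependent competing risks from single spells under proportional hazards or accelerated failure time structure, and Fermanian (2003) studied kernel estimates. In those results the dependence structure is common to all covariate values. Shih *et al.* (2026) identify ratios of partial covariate effects. The value of time-dependent covariates for identification is discussed by Heckman & Taber (1994). The closest results are those of Brinch (2007) and Ruf & Wolter (2020), who use such covariates to dispense with proportional hazards. They prove identifiability for one risk, with a frailty distribution that does not depend on the covariates. Fixed effects are usually removed by comparing several spells of one subject (Honoré, 1993; Horowitz & Lee, 2004; Bonhomme *et al.*, 2025), although Allison & Christakis (2006) consider covariate effects for non-repeated events. For $K\ge2$, we know of no earlier identification or rate result for (1.1) that is based on single spells and allows fixed effects.

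The proof rests on the following observation. If two models nearly agree along a covariate path, the ratio of their intensities is nearly the output of a differential equation driven by $\Lambda^\alpha$. The equation changes from path to path. Over a short window, however, its output is always close to a linear combination of a fixed list of iterated integrals. The first half of the window determines the coefficients. Paths that share this half, separate and then meet again force the coefficients involving the covariates to be small. The rank condition extends this conclusion to the coefficients that describe duration dependence. The loss in this last step does not grow in order with the length of the expansion, which is why the rate exponent is preserved.

Several of the tools are borrowed. Comparing paths that agree initially and then separate is the idea of Brinch (2007). The expansion is that of Chen (1957) and Fliess (1981), and isolating its coefficients with step functions is a standard device of control theory. The estimate uses tests between convex sets in the manner of Le Cam (1973) and Birgé (2006), combined through a criterion like that of Baraud *et al.* (2017).

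Section 2 states the results, section 3 contains three preliminary lemmas, and sections 4–6 prove the theorems. Measurability of the estimate is checked in the appendix.

We write $|\cdot|$ for the Euclidean norm, except that $|\beta|$ is the order of a multi-index $\beta$. The norm of $L_2(\mathcal T;\mathbb R^K)$ is $\|\cdot\|$, and $\|g\|_\infty=\max_y\sup|g_y|$. A constant can be moved between $\alpha_y$ and $\log V_y$, so errors are measured by

$$\|g\|_\circ^2=\sum_y\min_{c\in\mathbb R}\int_{\mathcal T}\int_{\mathcal X}\{g_y(t,x)-c\}^2\,dx\,dt.$$

A function is *$p$-smooth with constant $M$* if its partial derivatives of orders $0,\dots,k$, where $k=\lceil p\rceil-1$, are bounded by $M$, and those of order $k$ are Hölder continuous with exponent $p-k$ and constant $M$.

## 2. Statement of results

### 2.1. Stability and identifiability

Fix positive constants $M,M_0,M_1,M_2,\dots$. Call a vector $g$ of measurable functions *admissible* if $\|g\|_\infty\le2M$. Let $\mathcal F_t$ be the $\sigma$-field generated by the covariates up to time $t$.

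**Condition 1**

(i) $P(R=1\mid X)\ge1/M$;

(ii) *for each $t\in\mathcal T$, $X(t)$ has a density lying between $1/M$ and $M$ on $\mathcal X$.*

**Condition 2**

*If $0\le t<t+h\le\tau$ and $h\le1/M$, then almost surely*

$$P\Big(X(t+h)\in dx,\ \sup_{t\le t'\le t+h}|X(t')-X(t)|\le2\sqrt h\ \Big|\ \mathcal F_t\Big)\ge\frac{dx}{Mh^{L/2}}$$

*as measures on $\{x\in\mathcal X:|x-X(t)|\le\sqrt h\}$.*

This is what we mean by diffusing covariates. It concerns only the marginal law of $X$, which need not be Markov. By scaling, Brownian motion in $\mathbb R^L$ with a non-singular covariance matrix satisfies such a bound. The bound survives when the path is folded into $\mathcal X$ by reflections, because folding does not increase distances and is an isometry on each lattice cube. In particular, reflected Brownian motion with a uniform starting point satisfies conditions 1(ii) and 2.

Let $\mathscr L$ consist of the infinitely differentiable functions $\Phi$ on $[0,\tau e^{2M}]^K$ such that $\Phi(0)=1$, $-\partial_y\Phi\ge1/M_0$ for each $y$, and the partial derivatives of order $j$ are bounded by $M_j$ for each $j\ge1$. This class is convex, and it is compact in $C^1$.

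**Condition 3**

*Almost surely, $\Phi_X\in\mathscr L$.*

This holds for suitable $M_0,M_1,\dots$ if, given $X$ and $R=1$, each moment of $V$ is bounded and each $V_y$ has mean bounded away from zero, uniformly in $X$. The lower bound on $-\partial_y\Phi_X$ follows from Jensen's inequality under the law weighted by $V_y$. Gamma, log-normal and bounded frailties are covered, with any dependence among the components.

**Condition 4**

*There are an integer $m\ge1$ and a number $p>m$ such that each $\alpha_y$ is $p$-smooth with constant $M$ and*

$$\sum_{1\le|\beta|\le m}\{\theta\cdot\partial_x^\beta\lambda(t,x)\}^2\ge|\theta|^2/M,\qquad\theta\in\mathbb R^K,\quad(t,x)\in\mathcal T\times\mathcal X.$$

The displayed inequality is the *rank condition*. It says that the covariate derivatives of $\lambda$ span $\mathbb R^K$.

Some condition of this kind is needed. Suppose that $\theta\cdot\lambda(t,x)=\phi(t)$ is free of $x$ and not identically zero, and scale $\theta$ so that $|\theta|<1$. Let $V$ equal $(1+\theta_y)$ or $(1-\theta_y)$ with probability $1/2$ each. Then $\Phi_X(z)=\exp(-\sum z_y)\cosh(\theta\cdot z)$. Whatever the covariate process, the first spell has the same law as in the model with no frailty and intensities

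$$\lambda_y(t,x)\Big\{1-\theta_y\tanh\int_0^t\phi\Big\}.$$

For admissible $g$, the set $\mathscr P_X(g)=\{f^{g,\Phi}:\Phi\in\mathscr L\}$ is compact and convex in $L_2(\mathcal T;\mathbb R^K)$. Let $D_X(g,g')$ be the least distance between a member of $\mathscr P_X(g)$ and a member of $\mathscr P_X(g')$. Set

$$D^2(g,g')=E\,D_X^2(g,g').$$

The nuisance functions are thus chosen separately for each path, so as to hide the difference between $g$ and $g'$ as well as possible. The main result says that little can be hidden.

**Theorem 2.1**

*Suppose conditions 1–4 hold, and let $0<\epsilon<1$. Then, for every admissible $g$,*

$$\|g-\alpha\|_\circ^2\le C\{D^2(\alpha,g)\}^{1-\epsilon}.$$

*The constant $C$ depends only on $\epsilon$, $K$, $L$, $\tau$ and the constants in the conditions.*

The competitor $g$ need not be smooth or satisfy the rank condition.

**Theorem 2.2**

*Suppose conditions 1–4 hold, and let $g$ be admissible. Suppose that, for almost every path $X$, there is a distribution $Q_X$ on $[0,\infty)^K$ whose Laplace transform $\tilde\Phi_X$ belongs to $\mathscr L$ and satisfies $f^{g,\tilde\Phi_X}=f^{\alpha,\Phi_X}$ almost everywhere. Then there are constants $c_y$ such that $g_y=\alpha_y+c_y$ almost everywhere. Moreover, for almost every $X$, $Q_X$ is the conditional distribution of $(e^{-c_y}V_y)_y$ given $X$ and $R=1$.*

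In particular, the dependence among the competing risks is identified, path by path.

### 2.2. Estimation by pairwise tests

Let $G_1,\dots,G_J$ be linear spaces of bounded measurable functions on $\mathcal T\times\mathcal X$, which may vary with $n$. Let $G_j$ have finite dimension $N_j\ge1$, and set

$$\rho_j=\max_y\inf_{h\in G_j}\|h-\alpha_y\|_\infty.$$

In the supremum norm, the ball of radius $2M$ in $G_j$ contains an $n^{-1/2}$-net with at most $(1+4M\sqrt n)^{N_j}$ members. Let $\mathscr N_j$ be the set of vectors whose $K$ entries lie in this net. Set $\mathscr N=\bigcup_j\mathscr N_j$ and

$$\operatorname{pen}(g)=\min\{\log(J\,\#\mathscr N_j):g\in\mathscr N_j\}.$$

Given $g,g'\in\mathscr N$ and a subject, let $q\in\mathscr P_X(g)$ and $q'\in\mathscr P_X(g')$ be a closest pair. Set

$$\xi(g,g')=R\Big[\{q'_Y(T)-q_Y(T)\}\operatorname{ind}(T\le\tau)-\tfrac12(\|q'\|^2-\|q\|^2)\Big].$$

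This statistic does not depend on which closest pair is used (see the appendix), and $\xi(g',g)=-\xi(g,g')$. Let $\xi_i$ be its value for subject $i$. The estimate $\hat\alpha$ is a minimizer over $\mathscr N$ of

$$\operatorname{crit}(g)=\operatorname{pen}(g)+\max_{g'\in\mathscr N}\Big\{\mu\sum_i\xi_i(g,g')-\operatorname{pen}(g')\Big\},$$

where $\mu=1/\{16(\bar f+K\tau\bar f^2)\}$ and $\bar f=M_1e^{2M}$.

**Theorem 2.3**

*Suppose conditions 1–4 hold, and let $0<\epsilon<1$. Then*

$$E\|\hat\alpha-\alpha\|_\circ^2\le Cn^\epsilon\min_j\Big(\rho_j^2+\frac{N_j+\log J}{n}\Big),$$

*where $C$ depends only on the quantities listed in theorem 2.1.*

The estimate does not depend on $\epsilon$ or on the law of the covariates. If the functions $\alpha_y$ lie in a known finite-dimensional space, its risk is $O(n^{-1+\epsilon})$.

*Remark (heavy tails).* Moments of $V$ are needed only near duration zero. Replace condition 3 by

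$$P(1/M\le V_y\le M\text{ for all }y\mid X,R=1)\ge1/M.$$

Fix $t_*\in(0,\tau)$, and replace $\mathcal T$ by $[t_*,\tau]$ and $R$ by $R\operatorname{ind}(T>t_*)$. Survival to $t_*$ has conditional probability bounded away from zero, and it weights the law of $V$ by $\exp\{-V\cdot\Lambda^\alpha(t_*)\}$. The weighted law has bounded moments, and its means are bounded away from zero. These bounds persist on averaging over the covariates before $t_*$. Hence theorem 2.3 holds on $[t_*,\tau]\times\mathcal X$, with new constants and with no assumption on the tails of $V$.

### 2.3. Functional ANOVA models

Regard duration as variable $0$ and the covariates as variables $1,\dots,L$. Let $\mathscr S$ be a collection of subsets of $\{0,\dots,L\}$ that is closed under taking subsets, and suppose $d=\max_{s\in\mathscr S}\#s\ge1$. Let $H$ consist of the sums, over $s\in\mathscr S$, of square-integrable functions of the variables in $s$. Write $g_y=\sum_sg_{ys}$ for the orthogonal ANOVA decomposition with respect to Lebesgue measure.

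Fix an integer $k\ge p-1$. For each collection $\mathscr S'$ that is closed under taking subsets and each $j\le n$, form the sum over $s\in\mathscr S'$ of the tensor product spline spaces in the variables $s$, with degree $k$ and $j$ equally spaced interior knots per variable. Let $\hat\alpha$ be based on all these spaces. Its construction uses neither $\mathscr S$ nor $m$, and it uses only an upper bound for $p$.

**Theorem 2.4**

(i) *Suppose conditions 1–4 hold and each $\alpha_y$ belongs to $H$. Then, for every $\epsilon>0$,*

$$E\|\hat\alpha-\alpha\|_\circ^2=\sum_y\sum_{s\ne\emptyset}E\|\hat\alpha_{ys}-\alpha_{ys}\|_{L_2}^2\le Cn^{-2p/(2p+d)+\epsilon},$$

*uniformly over such models.*

(ii) *Suppose that some vector with entries in $H$ satisfies condition 4 with a constant smaller than $M$. Fix a joint law of the covariates, initial state and censoring time satisfying conditions 1 and 2, and fix bounded log-intensities for transitions from the other states. Let all frailties equal one. Then there is a $c>0$ such that, for large $n$, every estimate $\tilde\alpha$ based on the entire observed histories satisfies*

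$$\sup_\alpha E\|\tilde\alpha-\alpha\|_\circ^2\ge cn^{-2p/(2p+d)}.$$

*The supremum is over the vectors with entries in $H$ that satisfy condition 4.*

Under these conditions, therefore, the optimal exponent of Stone (1982) is unaffected by dependent, transition-specific fixed effects.

*Example (one covariate).* Let $L=1$ and $\alpha_y(t,x)=h_y(t)+\gamma_yx$. Suppose the $\gamma_y$ are distinct and non-zero, and the $h_y$ are $p$-smooth with $p>K$. Since $\partial_x^j\lambda_y=\gamma_y^j\lambda_y$, the rank condition with $m=K$ follows from the non-singularity of a Vandermonde matrix. Under conditions 1–3, all $K$ log-baselines can be estimated, modulo constants, with squared error $O(n^{-2p/(2p+1)+\epsilon})$. If some $\gamma_y$ is zero, the construction following condition 4 shows that first spells do not identify $h_y$.

When $L\ge K$ and the Jacobian of $\alpha$ in $x$ has rank $K$ everywhere, one can take $m=1$, and any $p>1$ is allowed.

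We do not determine whether the factor $n^\epsilon$ in theorem 2.4 can be removed. We give no rate for the frailty distribution and no efficient algorithm for computing $\hat\alpha$. Covariates that move only by occasional jumps are not covered by condition 2.

## 3. Preliminaries

Fix an integer $r\ge1$, which will be the order of an expansion. In this section and the next, $C$ and $c$ are positive constants depending only on $r$, $K$, $L$, $\tau$ and the constants in the conditions.

A *letter* is a multi-index $\beta$ in $L$ variables with $|\beta|\le m$. The zero multi-index is the letter $0$. A *word* is a sequence $\sigma=(\beta_1,\dots,\beta_j)$ of letters with $0\le j\le r$. It is *mixed* if it contains a non-zero letter. For a vector $\ell=(\ell_\sigma)$, let $\ell^{\rm mix}$ be the subvector indexed by mixed words, and let $\ell^+$ be the subvector indexed by non-empty words.

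Let $\zeta=(\zeta_\beta)$ be a bounded measurable function on $[0,1]$ with $\zeta_0=1$. Define $S_\emptyset=1$ and

$$S_\sigma(u;\zeta)=\int_{0<u_1<\dots<u_j<u}\zeta_{\beta_1}(u_1)\cdots\zeta_{\beta_j}(u_j)\,du_1\cdots du_j.$$

If $\sigma$ is not mixed, then $S_\sigma=u^j/j!$ for every $\zeta$. Consequently,

$$|\ell\cdot\{S(u;\zeta)-S(u;\zeta')\}|\le C'|\ell^{\rm mix}|\int_0^u|\zeta-\zeta'|,\tag{3.1}$$

where $C'$ depends only on $L,m,r$ and a bound for $\zeta$ and $\zeta'$. For $v\in\mathbb R^L$, let $\pi(v)=(v^\beta)_\beta$ be the vector of monomials. For a path $b$, write $S[b](u)=S(u;\pi\circ b)$.

The first lemma supplies finitely many deterministic paths that reveal the coefficients $\ell$.

**Lemma 3.1**

*There are a constant $c_0>0$ and Lipschitz paths $b_1,\dots,b_I:[0,1]\to[0,1]^L$, depending only on $L,m,r$, with the following properties. The paths coincide on $[0,\frac12]$ and vanish on $[0,\frac18]\cup[\frac78,1]$. For all $\ell$,*

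$$\|\ell\cdot S[b_1]\|_{L_2[0,1/2]}\ge c_0|\ell|,\tag{3.2}$$

$$\max_{i,i'}\|\ell\cdot(S[b_i]-S[b_{i'}])\|_{L_2[7/8,1]}\ge c_0|\ell^{\rm mix}|.\tag{3.3}$$

*Proof.* We first use step functions. Suppose $b$ is defined on $[0,u_0]$. Extend it by the constant values $v_1,\dots,v_j\in[0,1]^L$ on successive intervals of lengths $h_1,\dots,h_j$. Splitting the iterated integrals at the endpoints of these intervals shows that $\ell\cdot S[b](u_0+\sum h_i)$ is a polynomial in the $h_i$ and $v_i$. For $\sigma=(\beta_1,\dots,\beta_j)$, the coefficient of $\prod_ih_iv_i^{\beta_i}$ is

$$\sum_{\sigma'}S_{\sigma'}[b](u_0)\,\ell_{\sigma'\sigma}.$$

Here the sum is over the prefixes $\sigma'$ for which the concatenation $\sigma'\sigma$ has length at most $r$. The coefficient reduces to $\ell_\sigma$ if $\sigma$ is a longest word with $\ell_\sigma\ne0$, and also if it is a longest mixed word with $\ell_\sigma\ne0$. Hence:

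(a) if $\ell\ne0$, there is an arbitrarily short extension at whose end $\ell\cdot S\ne0$;

(b) if $\ell^{\rm mix}\ne0$, there are two arbitrarily short extensions of equal length at whose ends the values of $\ell\cdot S$ differ.

Start with $b=0$ on $[0,\frac18]$. If the vectors $S[b](u)$ obtained so far do not span the whole space, choose $\ell\ne0$ orthogonal to them and apply (a). This increases the dimension of their span. After finitely many extensions, of total length less than $\frac14$, they span the space. Set $b=0$ on the rest of $[0,\frac12]$. Since $S[b]$ is continuous, (3.2) holds with some positive constant.

Next, given $\ell$ with $|\ell^{\rm mix}|=1$, apply (b) at $u_0=\frac12$ with extensions ending before $\frac34$, and continue both paths by zero. From then on, the difference between the two values of $\ell\cdot S(u)$ is a non-zero polynomial in $u$. It therefore has positive norm in $L_2[\frac78,1]$. This norm is a continuous function of $\ell^{\rm mix}$ alone. By compactness of the unit sphere, finitely many pairs of paths give (3.3).

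Finally, approximate the step functions in $L_1$ by Lipschitz paths in $[0,1]^L$ that vanish at $\frac12$ and on $[0,\frac18]\cup[\frac78,1]$, using the same approximation for all of them on $[0,\frac12]$. By (3.1), both inequalities persist with a smaller constant. ∎

A *window* is specified by a length $a\le\min(\frac14,\frac\tau2,\frac1M)$, a starting time $t_0\in[0,\tau-a]$ and a point $x_0\in\mathcal X$. Replacing some coordinates $x_l$ by $1-x_l$ affects none of the conditions, so we may assume that $x_0\in[0,\frac12]^L$. Set

$$B(u)=\frac{X(t_0+au)-x_0}{\sqrt a},\quad0\le u\le1,\qquad\mathcal B=\frac{\mathcal X-x_0}{\sqrt a}.$$

The cube $\mathcal B$ contains $[0,1]^L$ and has side at least 2. It therefore contains at least the fraction $2^{-L}$ of any ball of radius at most one that is centred in it. The process $B$ satisfies the inequality of condition 2 on $\mathcal B$, with the same constant. Let $u^*$ be the first time at which $|B|\ge\sqrt L+2$, with $u^*=1$ if there is none.

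The next lemma follows from the usual chaining of transition densities; compare Fabes & Stroock (1986).

**Lemma 3.2**

*Suppose conditions 1 and 2 hold, and let $0<\eta\le1$. There are $\delta\in(0,\frac18]$ and $c_\eta>0$, not depending on the window, with the following properties.*

(i) *If $u_2-u_1\ge\frac14$, then on the event $|B(u_1)-b_i(u_1)|\le\delta$,*

$$P\big(|B-b_i|\le\eta\text{ on }[u_1,u_2],\ B(u_2)\in dv\mid\mathcal F_{t_0+au_1}\big)\ge c_\eta\,dv$$

*for $v\in\mathcal B$ with $|v-b_i(u_2)|\le\delta$.*

(ii) *Set $\mathcal B_\delta=\{v\in\mathcal B:|v|\le\delta\}$ and*

$$\Omega=\big\{|B-b_1|\le\eta\text{ on }[0,\tfrac12],\ |B(\tfrac12)-b_1(\tfrac12)|\le\delta\big\}.$$

*Then $P(\Omega,\ B(u)\in dv)\ge c_\eta a^{L/2}dv$ for $0<u\le\delta^2$ and $v\in\mathcal B_\delta$.*

*Proof.* Let $\Gamma$ be a Lipschitz constant for all the $b_i$. Choose an integer $\nu\ge\max(4\Gamma^2,9/\eta^2)$, and set $\delta=1/(8\sqrt\nu)$. Divide $[u_1,u_2]$ into $\nu$ steps of equal length $h$. Then $\delta\le\sqrt h/4$ and $\Gamma h\le\sqrt h/2$.

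Suppose $B$ is within $\delta$ of $b_i$ at the start of a step. Every point within $\delta$ of the value of $b_i$ at the end of the step is then within $\sqrt h$ of the current value of $B$, so condition 2 applies to it. On the event in that condition, $|B-b_i|\le3\sqrt h\le\eta$ throughout the step. Successive conditioning proves (i).

For (ii), note that $B(0)$ has density at least $a^{L/2}/M$ on $\mathcal B$. Integrate the inequality of condition 2 over the starting points within $\sqrt u$ of $v$. This shows that $B(u)$ has subdensity at least $ca^{L/2}$ on $\mathcal B_\delta$, jointly with the event that $|B|\le4\delta\le\eta$ on $[0,u]$. Since $b_1=0$ on $[0,u]$, an application of (i) to $[u,\frac12]$ completes the proof, after decreasing $c_\eta$. ∎

We shall expand to an arbitrarily high order $r$, although $\lambda$ has only finitely many derivatives. The next lemma makes this possible. It uses the rank condition to absorb the Taylor remainder of $\lambda$ exactly into a small change of $\pi(B)$.

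**Lemma 3.3**

*Suppose condition 4 holds, and let $0<\eta\le1$. For all sufficiently small $a$, uniformly in $(t_0,x_0)$, there are functions $A_\beta:[t_0,t_0+a]\to\mathbb R^K$ and $\gamma_\beta:[t_0,t_0+a]\to\mathbb R$ and a process $\zeta$ with $\zeta_0=1$ such that, for $t=t_0+au$,*

$$\lambda(t,X(t))=\sum_\beta a^{|\beta|/2}A_\beta(t)\zeta_\beta(u),\qquad A_0(t)=\sum_{\beta\ne0}\gamma_\beta(t)A_\beta(t).\tag{3.4}$$

*The functions $A_\beta$ and $\gamma_\beta$ are non-random, and they and their derivatives of each order are bounded uniformly over windows. Also, $A_\beta(t_0)=\partial_x^\beta\lambda(t_0,x_0)/\beta!$. The vector $\zeta(u)$ is a non-random continuous function of $(u,B(u))$, and $|\zeta(u)-\pi(B(u))|\le\eta$ for $u<u^*$.*

*Proof.* Write the Taylor polynomial of $\lambda$ at $(t_0,x_0)$, of total degree $m$, as

$$\lambda^*(t,x)=\sum_\beta A_\beta(t)(x-x_0)^\beta.$$

Let $A(t)$ be the matrix with columns $A_\beta(t)$, $\beta\ne0$. By the rank condition, the least eigenvalue of $AA^{\mathsf T}$ is bounded away from zero at $t_0$, and hence on $[t_0,t_0+a]$ for small $a$. The right inverse $A^\dagger=A^{\mathsf T}(AA^{\mathsf T})^{-1}$ therefore has bounded derivatives of every order.

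Set $\gamma=A^\dagger A_0$ and, for $\beta\ne0$,

$$\zeta_\beta(u)=B(u)^\beta+a^{-|\beta|/2}\big[A^\dagger(t)(\lambda-\lambda^*)(t,X(t))\big]_\beta.$$

Then (3.4) holds. For $u<u^*$ we have $|\lambda-\lambda^*|\le Ca^{p'/2}$, where $p'=\min(p,m+1)>m$. Thus $|\zeta-\pi(B)|\le Ca^{(p'-m)/2}$, which is at most $\eta$ for small $a$. ∎

From now on, $S(u)=S(u;\zeta)$. By (3.1) and lemma 3.3, there is a constant $C_1$, depending only on $L,m,r$, such that

$$|B-b_i|\le\eta\text{ on }[0,u]\quad\Longrightarrow\quad u\le u^*\ \text{ and }\ |\ell\cdot\{S(u)-S[b_i](u)\}|\le C_1\eta|\ell^{\rm mix}|.\tag{3.5}$$

Fix $\eta=\min\{1,c_0/(4C_1)\}$. This fixes $\delta$, $c_\eta$ and an upper bound $a_0>0$ for the window length. By (3.2) and (3.5),

$$\|\ell\cdot S\|_{L_2[0,1/2]}\ge\tfrac12c_0|\ell|\quad\text{for all }\ell,\text{ on }\Omega.\tag{3.6}$$

## 4. Proofs of theorems 2.1 and 2.2

Assume conditions 1–4. Fix an admissible $g$, a destination $y$ and a window of length $a\le a_0$. Set

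$$W(u,v)=\exp\{(g_y-\alpha_y)(t_0+au,x_0+\sqrt a\,v)\},\qquad\mathcal E^2=a^{-1}D_X^2(\alpha,g)+a^{2r}.$$

The function $W$ is non-random.

### 4.1. Expansion along one path

**Lemma 4.1**

*For every covariate path there is a vector $\ell$ such that*

$$\int_0^{u^*}\{W(u,B(u))-\ell\cdot S(u)\}^2du\le C\mathcal E^2\qquad\text{and}\qquad|\ell^+|\le Ca^{-m/2}|\ell^{\rm mix}|.$$

*Proof.* Choose $\Phi,\tilde\Phi\in\mathscr L$ with $\|f^{\alpha,\Phi}-f^{g,\tilde\Phi}\|=D_X(\alpha,g)$. Set

$$\Psi_k(z,\tilde z)=\frac{\partial_k\Phi(z)}{\partial_k\tilde\Phi(\tilde z)},\qquad1\le k\le K.$$

The derivatives of $\Psi_k$ of each order are bounded uniformly over $\Phi$ and $\tilde\Phi$. By (1.2),

$$e^{(g_k-\alpha_k)(t,X(t))}=\Psi_k(\Lambda^\alpha(t),\Lambda^g(t))+e_k(t),\tag{4.1}$$

where $e_k=(f_k^{\alpha,\Phi}-f_k^{g,\tilde\Phi})/\{\lambda_k\,\partial_k\tilde\Phi(\Lambda^g)\}$. In particular, $\|e\|\le CD_X(\alpha,g)$.

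On functions of $(t,z,\tilde z)$, define the operators

$$\mathcal D_k=\frac\partial{\partial z_k}+\Psi_k\frac\partial{\partial\tilde z_k},\qquad\mathcal V_\beta=\operatorname{ind}(\beta=0)\frac\partial{\partial t}+\sum_kA_{\beta k}(t)\mathcal D_k,\qquad\mathcal U_\beta=a^{1+|\beta|/2}\mathcal V_\beta.$$

Let $Z(u)=(t,\Lambda^\alpha(t),\Lambda^g(t))$, where $t=t_0+au$. This curve is Lipschitz. By (3.4) and (4.1), for smooth $F$ and almost every $u$,

$$\frac d{du}F(Z(u))=\sum_\beta(\mathcal U_\beta F)(Z(u))\,\zeta_\beta(u)+a\sum_k\frac{\partial F}{\partial\tilde z_k}(Z(u))\,\lambda_k(t,X(t))\,e_k(t).$$

Integrate this identity, apply the result to each $\mathcal U_\beta F$, and continue, for $r+1$ steps in all. The process $\zeta$ is bounded before $u^*$, and each $\mathcal U_\beta$ contributes a factor of at most $a$. Hence, for $u<u^*$,

$$F(Z(u))=\sum_\sigma\ell_\sigma S_\sigma(u)+O\Big(a^{r+1}+\int_{t_0}^{t_0+a}|e(t)|\,dt\Big),\qquad\ell_{(\beta_1,\dots,\beta_j)}=(\mathcal U_{\beta_1}\cdots\mathcal U_{\beta_j}F)(Z(0)).\tag{4.2}$$

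The implied constant depends on $F$ only through bounds for its derivatives of order at most $r+1$ along the curve. Taking $F=\Psi_y$ and using (4.1), we get the first assertion.

Since $\Psi_y$ does not involve $t$, the second identity in (3.4) gives

$$\mathcal V_0\Psi_y=\sum_{\beta\ne0}\gamma_\beta(t)\,\mathcal V_\beta\Psi_y.$$

By Leibniz's rule, for $1\le j\le r$,

$$\mathcal V_0^j\Psi_y=\sum_{\beta\ne0}\sum_{i=0}^{j-1}\binom{j-1}i\gamma_\beta^{(j-1-i)}(t)\,\mathcal V_0^i\mathcal V_\beta\Psi_y.$$

Write $0^i$ for a string of $i$ zeros. Evaluating at $Z(0)$ and multiplying by $a^j$, we find that

$$|\ell_{0^j}|\le C\sum_{\beta\ne0}\sum_{i<j}a^{j-i-1-|\beta|/2}|\ell_{0^i\beta}|\le Ca^{-m/2}|\ell^{\rm mix}|.$$

Every non-empty word other than the $0^j$ is mixed, so the second assertion follows. ∎

### 4.2. Comparison of paths

The vector in lemma 4.1 can depend on the entire path. We replace it by one that depends only on the past, and then vary the future.

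**Lemma 4.2**

*There is a number $\overline W$ such that*

$$\int_{[0,\delta^2]\cup[7/8,1]}\int_{\mathcal B_\delta}\{W(u,v)-\overline W\}^2dv\,du\le Ca^{-m-L/2}E\mathcal E^2.$$

*Proof.* On $\Omega$, let $\hat\ell$ be the least squares coefficient vector for the regression of $W(u,B(u))$ on $S(u)$ over $[0,\frac12]$. It is unique by (3.6). Both $\Omega$ and $\hat\ell$ are measurable with respect to $\mathcal F_{t_0+a/2}$.

Let $\ell$ be as in lemma 4.1. Then $(\hat\ell-\ell)\cdot S$ is an orthogonal projection of $W(u,B(u))-\ell\cdot S(u)$ in $L_2[0,\frac12]$. Hence $|\hat\ell-\ell|\le C\mathcal E$ by (3.6). It follows that, on $\Omega$,

$$\int_0^{u^*}\{W(u,B(u))-\hat\ell\cdot S(u)\}^2du\le C\mathcal E^2,\tag{4.3}$$

$$|\hat\ell^+|\le Ca^{-m/2}(|\hat\ell^{\rm mix}|+\mathcal E).\tag{4.4}$$

The vector $\ell$ does not appear again, so its measurability is not needed.

For $u\in[\frac78,1]$, set

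$$H_i(u,v)=\Big(|W(u,v)-\hat\ell\cdot S[b_i](u)|-C_1\eta|\hat\ell^{\rm mix}|\Big)_+.$$

This function is determined by $\mathcal F_{t_0+a/2}$. If $\Omega$ occurs and $|B-b_i|\le\eta$ on $[\frac12,u]$, then (3.5) gives

$$H_i(u,B(u))\le|W(u,B(u))-\hat\ell\cdot S(u)|.$$

Condition on $\mathcal F_{t_0+a/2}$ and apply lemma 3.2(i) to $[\frac12,u]$, recalling that $b_i(u)=0$. Integrating over $u$ and using (4.3), we obtain

$$E\Big[1_\Omega\int_{7/8}^1\int_{\mathcal B_\delta}H_i^2(u,v)\,dv\,du\Big]\le CE\mathcal E^2.\tag{4.5}$$

The value $W(u,v)$ is the same whichever path leads to $(u,v)$. Thus, for every $v\in\mathcal B_\delta$,

$$|\hat\ell\cdot\{S[b_i](u)-S[b_{i'}](u)\}|\le H_i(u,v)+H_{i'}(u,v)+2C_1\eta|\hat\ell^{\rm mix}|.$$

Since $2C_1\eta\le c_0/2$, it follows from (3.3) that

$$|\hat\ell^{\rm mix}|\le\frac4{c_0}\max_i\|H_i(\cdot,v)\|_{L_2[7/8,1]}.$$

Square this inequality, average over $v$ and use (4.5). The result is $E[1_\Omega|\hat\ell^{\rm mix}|^2]\le CE\mathcal E^2$. By (4.4) and (4.3),

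$$E\Big[1_\Omega\int_0^{u^*}\{W(u,B(u))-\hat\ell_\emptyset\}^2du\Big]\le Ca^{-m}E\mathcal E^2.\tag{4.6}$$

Let $\overline W$ be the average of $W$ over $\mathcal R=[\frac78,1]\times\mathcal B_\delta$. Applying lemma 3.2(i) to (4.6), we get

$$P(\Omega)\int_{\mathcal R}(W-\overline W)^2+\operatorname{vol}(\mathcal R)\,E[1_\Omega(\hat\ell_\emptyset-\overline W)^2]=E\Big[1_\Omega\int_{\mathcal R}(W-\hat\ell_\emptyset)^2\Big]\le Ca^{-m}E\mathcal E^2.$$

Lemma 3.2(ii) implies that $P(\Omega)\ge ca^{L/2}$, so the first term gives the required bound on $\mathcal R$. The second term allows us to replace $\hat\ell_\emptyset$ by $\overline W$ in (4.6). Since $u^*\ge\frac12$ on $\Omega$, lemma 3.2(ii) then gives the required bound on $[0,\delta^2]\times\mathcal B_\delta$. ∎

### 4.3. Completion of the proofs

*Proof of theorem 2.1.* Set $\varrho=\exp(g_y-\alpha_y)$ and $\Delta=a^{-m-L/2}E\mathcal E^2$. The number $\Delta$ does not depend on $(t_0,x_0)$. Consider the sets

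$$[t,t+\delta^2a]\times\{x\in\mathcal X:|x-x_0|\le\delta\sqrt a\}\subset\mathcal T\times\mathcal X.$$

Each is covered by lemma 4.2: use the window starting at $t$ if $t\le\tau-a$, and the window ending at $t+\delta^2a$ otherwise. Hence the variance of $\varrho$ under the uniform distribution on any such set is at most $C\Delta$.

Partition $\mathcal T\times\mathcal X$ into congruent rectangular cells, with time side of order $a$ and covariate sides of order $\sqrt a$. Take the cells small enough that any two with a common face lie in one of the above sets, and occupy a fixed fraction of it. The variance of $\varrho$ within a cell is then at most $C\Delta$, and the means over adjacent cells differ by at most $C\Delta^{1/2}$. Any two cells are joined by a chain of at most $C/a$ adjacent cells. Therefore the variance of $\varrho$ over $\mathcal T\times\mathcal X$ is at most $Ca^{-2}\Delta$.

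The function $\varrho$ takes values in $[e^{-3M},e^{3M}]$, where the logarithm is Lipschitz. Summing over $y$, we conclude that

$$\|g-\alpha\|_\circ^2\le Ca^{-\kappa}\{D^2(\alpha,g)+a^{2r}\},\qquad0<a\le a_0,\tag{4.7}$$

with $\kappa=m+L/2+3$. The constants $C$ and $a_0$ depend on $r$, but $\kappa$ does not.

Choose $r\ge\kappa/(2\epsilon)$. If $0<D^2(\alpha,g)\le a_0^{2r}$, take $a^{2r}=D^2(\alpha,g)$ in (4.7). If $D^2(\alpha,g)=0$, let $a\to0$. If $D^2(\alpha,g)>a_0^{2r}$, the theorem follows from the boundedness of $g-\alpha$. ∎

*Proof of theorem 2.2.* Here $D^2(\alpha,g)=0$, so theorem 2.1 gives the constants $c_y$. By condition 1(ii), $\Lambda^g_y=e^{c_y}\Lambda^\alpha_y$ for almost every path. Summing the equality of the subdensities over $y$ and integrating, we see that

$$F(z)=\Phi_X(z)-\tilde\Phi_X(e^{c_1}z_1,\dots,e^{c_K}z_K)$$

vanishes on the curve $\{\Lambda^\alpha(t):0<t<\tau\}$. This function is real analytic on the open positive orthant. We claim that, for almost every path, every smooth function on this orthant that vanishes on the curve has zero gradient there. Given the claim, all derivatives of $F$ vanish on the curve, by induction. Thus $F=0$, and the theorem follows from the uniqueness of Laplace transforms.

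To prove the claim, take $r=m$. Call $(t_0,a)$ *good* if $\Omega$ occurs for the window with $x_0=X(t_0)$. The proof of lemma 3.2(i) applies conditionally on $\mathcal F_{t_0}$, so this event has conditional probability at least $c$. The probability that none of $j$ disjoint windows is good is at most $(1-c)^j$. Hence, almost surely, every closed interval with distinct rational endpoints in $(0,\tau)$ contains good windows of arbitrarily small length.

Fix such a path and such an interval, and let $F$ be any smooth function vanishing on the curve. Apply (4.2) to $F$ on a good window. The term involving $e$ is absent, since neither $F$ nor its images under the operators $\mathcal U_\beta$ involve $\tilde z$. Thus $\ell\cdot S=O(a^{m+1})$ on $[0,\frac12]$, and (3.6) gives $|\ell|=O(a^{m+1})$. For the words with one letter,

$$\ell_{(\beta)}=a^{1+|\beta|/2}A_\beta(t_0)\cdot\nabla F(\Lambda^\alpha(t_0)).$$

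The rank condition now yields $|\nabla F(\Lambda^\alpha(t_0))|=O(a^{m/2})$. Letting $a\to0$, we find that $\nabla F\circ\Lambda^\alpha$ has a zero in the interval. Its zeros are therefore dense, and the claim follows by continuity. ∎

## 5. Proof of theorem 2.3

For admissible $g$, the members of $\mathscr P_X(g)$ have entries in $[0,\bar f]$. By (1.2) and the bounds on the derivatives of $\Phi$,

$$\|f^{g,\Phi}-f^{g',\Phi}\|\le C\|(g-g')(\cdot,X(\cdot))\|\le C\|g-g'\|_\infty\tag{5.1}$$

for admissible $g,g'$ and $\Phi\in\mathscr L$.

Fix $g^0\in\mathscr N$ and write $\rho=\|g^0-\alpha\|_\infty$.

**Lemma 5.1**

*Under conditions 1 and 3, for every $g\in\mathscr N$,*

$$E\exp\{\mu\xi(g^0,g)\}\le\exp\{-cD^2(g^0,g)+C\rho^2\}.$$

*Proof.* Condition on $X$ and $R=1$. Let $q\in\mathscr P_X(g^0)$ and $q'\in\mathscr P_X(g)$ be a closest pair, and set $h=q'-q$. Then $\|h\|=D_X(g^0,g)$. By convexity, $\langle h,f-q\rangle\le0$ for all $f\in\mathscr P_X(g^0)$. Taking $f=f^{g^0,\Phi_X}$ and using (5.1), we get

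$$E[\xi\mid X,R=1]=\langle h,f^{\alpha,\Phi_X}-q\rangle-\tfrac12\|h\|^2\le C\rho\|h\|-\tfrac12\|h\|^2\le C\rho^2-\tfrac14\|h\|^2.$$

Since $\|q'\|^2-\|q\|^2=\langle h,q+q'\rangle$, we also have $|\mu\xi|\le1$ and

$$E[\xi^2\mid X,R=1]\le2(\bar f+K\tau\bar f^2)\|h\|^2=\frac{\|h\|^2}{8\mu}.$$

Now $e^x\le1+x+x^2$ for $|x|\le1$, and $\xi=0$ when $R=0$. Therefore

$$Ee^{\mu\xi}\le1+C\rho^2-\frac\mu8E[R\,D_X^2(g^0,g)].$$

The lemma follows from condition 1(i). ∎

By construction, $\sum_{g\in\mathscr N}e^{-\operatorname{pen}(g)}\le1$. Lemma 5.1, Markov's inequality and a union bound show that, for $x>0$, with probability at least $1-e^{-x}$,

$$\mu\sum_i\xi_i(g^0,g)\le-cnD^2(g^0,g)+Cn\rho^2+\operatorname{pen}(g)+x\quad\text{for all }g\in\mathscr N.$$

On this event, $\operatorname{crit}(g^0)\le\operatorname{pen}(g^0)+Cn\rho^2+x$. By the antisymmetry of $\xi$, we also have

$$\operatorname{crit}(\hat\alpha)\ge\operatorname{pen}(\hat\alpha)-\mu\sum_i\xi_i(g^0,\hat\alpha)-\operatorname{pen}(g^0)\ge cnD^2(g^0,\hat\alpha)-Cn\rho^2-x-\operatorname{pen}(g^0).$$

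Since $\operatorname{crit}(\hat\alpha)\le\operatorname{crit}(g^0)$, it follows that

$$D^2(g^0,\hat\alpha)\le C\Big\{\rho^2+\frac{\operatorname{pen}(g^0)+x}n\Big\}.$$

By (5.1), $D_X(\alpha,g)\le D_X(g^0,g)+C\rho$ for every admissible $g$. Integrating the tail bound, we obtain

$$E\,D^2(\alpha,\hat\alpha)\le C\Big\{\rho^2+\frac{\operatorname{pen}(g^0)+1}n\Big\}.\tag{5.2}$$

Fix $j$. Since $\rho_j\le M$, a best uniform approximation to $\alpha_y$ from $G_j$ has norm at most $2M$. We can therefore choose $g^0\in\mathscr N_j$ with $\rho\le\rho_j+n^{-1/2}$. Also, $\operatorname{pen}(g^0)\le\log J+CN_j\log n$.

Set $\varepsilon_j=\rho_j^2+(N_j+\log J)/n$, so that $\varepsilon_j\ge1/n$. The right side of (5.2) is at most $C\varepsilon_j\log n$. Theorem 2.1, with $\epsilon/2$ in place of $\epsilon$, and Jensen's inequality give

$$E\|\hat\alpha-\alpha\|_\circ^2\le C(\varepsilon_j\log n)^{1-\epsilon/2}\le Cn^\epsilon\varepsilon_j.\qquad∎$$

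## 6. Proof of theorem 2.4

The equality in (i) follows from orthogonality. Each ANOVA component of $\alpha_y$ is a signed sum of partial averages of $\alpha_y$. It is therefore $p$-smooth with constant $2^{L+1}M$, and it vanishes unless $s\in\mathscr S$.

A $p$-smooth function on a rectangle can be approximated uniformly to within $Cj^{-p}$ by tensor product splines of degree $k\ge p-1$ with $j$ equally spaced interior knots per variable (Schumaker, 1981, chs 12 and 13). The space corresponding to $\mathscr S$ and $j$ thus has approximation error at most $Cj^{-p}$ and dimension at most $Cj^d$. There are at most $Cn$ spaces. Theorem 2.3, with $j=\lceil n^{1/(2p+d)}\rceil$, proves (i).

For (ii), let $\alpha^0$ be a vector with entries in $H$ that satisfies condition 4 with a constant smaller than $M$. Choose $s\in\mathscr S$ with $\#s=d$. Let $\phi$ be a non-zero smooth function with compact support in $(0,1)^d$ and integral zero. Set $h=n^{-1/(2p+d)}$. In the range of the variables $s$, place at least $ch^{-d}$ disjoint cubes of side $h$, and let $\phi_j$ be the copy of $\phi$ rescaled to the $j$th cube. For $\omega_j\in\{0,1\}$, let $\alpha^\omega$ be obtained from $\alpha^0$ by adding

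$$c_1h^p\sum_j\omega_j\phi_j$$

to its first entry. Since $p>m$, all these vectors satisfy condition 4 when $c_1$ is small. Their entries belong to $H$.

When the frailties equal one, the Kullback–Leibler divergence between the laws of one observed history under $\alpha^\omega$ and $\alpha^{\omega'}$ is bounded by a constant times the expected integral of $(\alpha_1^\omega-\alpha_1^{\omega'})^2$ over the time spent in state $w$. This expectation is at most $C\|\alpha_1^\omega-\alpha_1^{\omega'}\|_{L_2}^2$, by the upper bound in lemma 3.1 of Huang & Stone (1998). That bound requires only bounded intensities and bounded densities for $X(t)$.

If $\omega$ and $\omega'$ differ in one coordinate, the divergence for the whole sample is therefore at most $Cc_1^2nh^{2p+d}=Cc_1^2$. The $\phi_j$ are orthogonal to each other and to the constants. By Bessel's inequality, any estimate $\tilde\alpha$ yields an estimate $\tilde\omega$ such that

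$$\|\tilde\alpha-\alpha^\omega\|_\circ^2\ge ch^{2p+d}\,\#\{j:\tilde\omega_j\ne\omega_j\}.$$

By Assouad's lemma (Tsybakov, 2009, th. 2.12), bounded divergences between neighbours force the expected number of errors to be at least a fixed fraction of the number of coordinates, for some $\omega$. The risk at this $\omega$ is at least $ch^{2p}$, which proves (ii). ∎

## References

Abbring, J. H. & van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. *J. Roy. Statist. Soc. Ser. B* **65**, 701–710.

Allison, P. D. & Christakis, N. A. (2006). Fixed-effects methods for the analysis of nonrepeated events. *Sociol. Methodol.* **36**, 155–172.

Baraud, Y., Birgé, L. & Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425–517.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

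Bonhomme, S., Dano, K. & Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Brinch, C. N. (2007). Nonparametric identification of the mixed hazards model with time-varying covariates. *Econometric Theory* **23**, 349–354.

Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Ann. of Math.* **65**, 163–178.

Elbers, C. & Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econom. Stud.* **49**, 403–409.

Fabes, E. B. & Stroock, D. W. (1986). A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. *Arch. Rational Mech. Anal.* **96**, 327–338.

Fermanian, J.-D. (2003). Nonparametric estimation of competing risks models with covariates. *J. Multivariate Anal.* **85**, 156–191.

Fliess, M. (1981). Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bull. Soc. Math. France* **109**, 3–40.

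Heckman, J. J. & Honoré, B. E. (1989). The identifiability of the competing risks model. *Biometrika* **76**, 325–330.

Heckman, J. J. & Taber, C. R. (1994). Econometric mixture models and more general models for unobservables in duration analysis. *Statist. Methods Med. Res.* **3**, 279–299.

Honoré, B. E. (1993). Identification results for duration models with multiple spells. *Rev. Econom. Stud.* **60**, 241–246.

Horowitz, J. L. & Lee, S. (2004). Semiparametric estimation of a panel data proportional hazards model with fixed effects. *J. Econometrics* **119**, 155–198.

Huang, J. Z. & Stone, C. J. (1998). The $L_2$ rate of convergence for event history regression with time-dependent covariates. *Scand. J. Statist.* **25**, 603–620.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

Lee, S. & Lewbel, A. (2013). Nonparametric identification of accelerated failure time competing risks models. *Econometric Theory* **29**, 905–919.

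Ruf, J. & Wolter, J. L. (2020). Nonparametric identification of the mixed hazard model using martingale-based moments. *Econometric Theory* **36**, 331–346.

Schumaker, L. L. (1981). *Spline functions: basic theory.* Wiley, New York.

Shih, J.-H., Lo, S. M. S. & Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Nat. Acad. Sci. USA* **72**, 20–22.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation.* Springer, New York.

## Appendix

*Definition and measurability of $\xi$.* For any closest pair $(q,q')$, the difference $h=q'-q$ is the unique element of least norm in the compact convex set $\mathscr P_X(g')-\mathscr P_X(g)$. Moreover,

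$$\tfrac12(\|q'\|^2-\|q\|^2)=\tfrac12\|h\|^2+\max_{f\in\mathscr P_X(g)}\langle h,f\rangle.\tag{A.1}$$

Thus $\xi$ does not depend on the pair chosen.

The set $\mathscr P_X(g)$ depends on $X$ only through $g(\cdot,X(\cdot))$, which is a measurable element of $L_2(\mathcal T;\mathbb R^K)$. By (5.1), this dependence is Lipschitz in the Hausdorff distance. By the parallelogram law, the element of least norm in a compact convex set is continuous in that distance. Hence $h$, $D_X(g,g')$ and (A.1) are measurable functions of $X$.

A measurable $L_2$-valued function of $X$ has a version that is jointly measurable in $(X,t,y)$. Choose such a version of $h$, bounded by $\bar f$, for one ordering of each pair $g,g'$, and use its negative for the other ordering. Take $h=0$ when $g=g'$. Since $(T,Y)$ has a conditional subdensity, the choice of version affects $\xi$ only on a null set. Ties in the minimization of crit are broken by a fixed ordering of the finite set $\mathscr N$.
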